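\documentclass[a4paper,12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\ud}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Validity of bridge backward sampling by splicing]
{Validity of bridge backward sampling by splicing conditional particle filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The conditional particle filter (CPF) with bridge backward sampling updates a
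latent trajectory by one forward pass, followed by a backward sweep of
auxiliary `bridge' filters. Karppinen, Singh and Vihola proved that this update
preserves the smoothing distribution, by following a sequence of extended
densities through every tracing and bridging step. We give a shorter,
self-contained proof of the same theorem. The forward particles up to the start
of a block, spliced together with the particles of its bridge, form one
ordinary CPF for the law of the past given the future. The classical fact that
a CPF selects its output from the conditional law of its reference therefore
covers every step of the algorithm, and no density has to be computed for the
particles of the backward sweep. The proof applies unchanged to overlapping
blocks and to other bridge proposals.
\end{abstract}

\maketitle

\section{Introduction}

The conditional particle filter (CPF) of \citet{adh} is a Markov chain Monte
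Carlo update for the smoothing distribution of a hidden Markov model. It grows
a particle system around the current trajectory, called the reference, and
selects a new trajectory from that system. Backward sampling \citep{whiteley}
often improves the selection greatly, but it has little effect when the
dynamics mix slowly. For such models, \citet{ksv} introduced the CPF with
bridge backward sampling (CPF-BBS), which moves backwards over blocks of time
and runs an auxiliary `bridge' filter in each block. Their main theorem says
that the CPF-BBS leaves the target invariant, for every blocking and every
valid conditional resampling.

The proof of that theorem is considerably heavier than the proof for the plain
CPF. Having computed the joint density of the forward pass, it introduces an
intermediate extended density for every time index. One calculation carries
these densities through ancestor tracing. Another adjoins the bridge particles,
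sums out the old reference indices, introduces the new ones, and then retraces
its steps in reverse \citep[Appendix~B]{ksv}.

The contributions of this note are the following.
\begin{itemize}
\item We show that each bridge, preceded by the forward generations from which
  it starts, is a complete run of the ordinary CPF for a `spliced' model
  (Section~\ref{sec:bbs}).
\item We deduce the validity of the CPF-BBS in its original generality
  (Theorem~\ref{thm:main}). The intermediate densities, the tracing calculation
  and the calculation with the bridge particles all disappear. What remains is
  one product formula for the plain CPF (Appendix~\ref{app:cpf}) and the chain
  rule for a Markov bridge (Appendix~\ref{app:bbs}), both of which the original
  proof needs too.
\end{itemize}

The product formula is due to \citet{adh}; see \citet{chopin-singh} and
\citet{ksv} for its extension to further resamplings. The starting point for
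splicing is a remark of \citet[Section~5]{ksv}: when there is only one block,
their bridge is a second CPF, which shares its initial particles with the first
and targets a conditional distribution. Our observation is that this is true of
every block, once the earlier forward generations are counted as part of the
bridge, and that the theorem follows from it.

The closest alternative approach is the partially collapsed Gibbs argument
\citep{vandyk-park} by which \citet{lbss} justify `particle rejuvenation' in
ancestor sampling; see also \citet{cmk}. They derive from the extended target
the conditional law of an ancestor index and a set of future states, and then
require a kernel which is invariant for this law. We also discard particles
that will not be used again, but we never need this conditional law. More
recently, \citet{fjlm} have validated backward sampling under weaker conditions
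on the resampling, and \citet{corenflos} has proved reversibility for a general
class of backward index moves. Those moves choose among the forward particles,
whereas a bridge creates new ones. For the CPF-BBS itself, we know of no
earlier proof other than the original one.

\section{Preliminaries and notation}

Let $\X$ be a general state space with a $\sigma$-finite measure $\ud x$.
Densities are taken with respect to products of $\ud x$ and counting measures,
and all functions are measurable. We write $x_{a:b}=(x_a,\ldots,x_b)$,
$[N]=\{1,\ldots,N\}$ and $\underline{x}=(x^{(1)},\ldots,x^{(N)})$. The uniform
law on a finite set $S$ is $\U(S)$, and $\eqd$ means equality in distribution.

A \emph{Feynman--Kac (FK) model} $(M_{1:n},G_{1:n})$ \citep{del-moral} consists
of an initial density $M_1$, transition densities $M_k(x_k\mid x_{k-1})$ and
potentials $G_k:\X^k\to[0,\infty)$. Its target is
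\begin{equation}
  \pi(x_{1:n}) \defeq \frac{1}{\mathcal{Z}}
  \prod_{k=1}^n M_k(x_k\mid x_{k-1})\,G_k(x_{1:k}),
  \label{eq:target}
\end{equation}
where $\mathcal{Z}\in(0,\infty)$ is the normalising constant and any
conditioning argument of $M_1$ is to be ignored. The model of interest has
horizon $n=T$ and potentials $G_k(x_{1:k})=G_k(x_{k-1},x_k)$ for $k\ge2$.
Potentials with a longer memory will appear in the spliced models.

An \emph{indexed path} $y_{1:n}$ has entries $y_k=(x_k,b_k)\in\X\times[N]$, and
is identified with the pair $(x_{1:n},b_{1:n})$. A \emph{particle system}
$\xi_{1:n}$ has generations $\xi_1=\underline{x}_1$ and
$\xi_k=(\underline{a}_{k-1},\underline{x}_k)$, where $a_{k-1}^{(i)}\in[N]$ is
the index of the parent of $x_k^{(i)}\in\X$. The \emph{lineage} of particle $i$
of generation $k$ is the indexed path
\[
  \big(x_v^{(b_v)},b_v\big)_{1\le v\le k},
  \qquad\text{where } b_k=i \text{ and } b_v=a_v^{(b_{v+1})}\text{ for }v<k.
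\]
We denote the sequence of its states by $\mathbf{x}_k^{(i)}\in\X^k$. Capital
letters stand for the corresponding random variables.

\section{The conditional particle filter}

Algorithm~\ref{alg:cpf} is the CPF with ancestor tracing, written so that it
returns its particles as well as the selected path. Its resampling step is
subject to the following condition \citep[Definition~1]{ksv}.

\begin{definition}
\label{def:valid}
Distributions $r^{(p,q)}(\uarg\mid\underline{g})$ on $[N]^N$ form a \emph{valid
conditional resampling} if for each nonzero $\underline{g}\in[0,\infty)^N$
there is a distribution $r(\uarg\mid\underline{g})$ on $[N]^N$ such that, for
$\underline{A}\sim r(\uarg\mid\underline{g})$ and all $p,q\in[N]$,
\begin{enumerate}[(i)]
\item $r^{(p,q)}(\uarg\mid\underline{g})$ is concentrated on
  $\{\underline{a}:a^{(q)}=p\}$;
\item $r^{(p,q)}(\uarg\mid\underline{g})$ is the law of $\underline{A}$ given
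  $A^{(q)}=p$, if this event has positive probability;
\item $\P(A^{(q)}=p)=g^{(p)}/\sum_{i=1}^N g^{(i)}$.
\end{enumerate}
\end{definition}

For $\underline{g}=0$, let both distributions be arbitrary, subject to (i). By
(ii) and (iii),
\begin{equation}
  g^{(p)}\,r^{(p,q)}(\underline{a}\mid\underline{g})
  = r(\underline{a}\mid\underline{g})\sum_{i=1}^N g^{(i)}
  \qquad\text{whenever } a^{(q)}=p,
  \label{eq:resampling}
\end{equation}
both sides being zero if $g^{(p)}=0$.

\begin{algorithm}
\caption{\small $\mathrm{CPF}(M_{1:n},G_{1:n};Y)$, with reference
$Y=(X^*_{1:n},B_{1:n})$}
\label{alg:cpf}
\begin{algorithmic}[1]
\small
\State Set $X_1^{(B_1)}\gets X_1^*$ and draw $X_1^{(i)}\sim M_1$ independently
  for $i\neq B_1$
\For{$k=1,\ldots,n-1$}
  \State Draw $\underline{A}_k\sim r^{(B_k,B_{k+1})}
    \big(\uarg\mid (G_k(\mathbf{X}_k^{(i)}))_{i\in[N]}\big)$
  \State Set $X_{k+1}^{(B_{k+1})}\gets X_{k+1}^*$
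  \State Draw $X_{k+1}^{(i)}\sim M_{k+1}(\uarg\mid X_k^{(A_k^{(i)})})$
    independently for $i\neq B_{k+1}$
\EndFor
\State Draw $J\in[N]$ with probabilities proportional to
  $G_n(\mathbf{X}_n^{(j)})$, $j\in[N]$
\State \textbf{output} the particle system $\Xi_{1:n}$ and the lineage $Y'$ of
  particle $J$ of generation $n$
\end{algorithmic}
\end{algorithm}

In stationarity, the particles do not distinguish the selected path from the
reference. This classical fact is the only property of the CPF that we use, and
we prove it in Appendix~\ref{app:cpf}.

\begin{lemma}
\label{lem:cpf}
Consider any FK model \eqref{eq:target} and any valid conditional resampling.
If $Y\sim\pi\times\U([N]^n)$, then the output of Algorithm~\ref{alg:cpf}
satisfies $(\Xi_{1:n},Y')\eqd(\Xi_{1:n},Y)$.
\end{lemma}

\section{Bridge backward sampling}
\label{sec:bbs}

We now return to the model of interest. For $2\le k<u\le T$, the multi-step
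transition densities and the bridge densities of its dynamics are given by
\begin{align}
  M_{u\mid k-1}(x_u\mid x_{k-1})
  &\defeq \int M_k(x_k\mid x_{k-1})\,M_{u\mid k}(x_u\mid x_k)\,\ud x_k,
  \label{eq:multistep}\\
  \bar M_k(x_k\mid x_{k-1},x_u)
  &\defeq \frac{M_k(x_k\mid x_{k-1})\,M_{u\mid k}(x_u\mid x_k)}
               {M_{u\mid k-1}(x_u\mid x_{k-1})},
  \label{eq:bridge}
\end{align}
starting from $M_{u\mid u-1}\defeq M_u$ for $u\ge2$. Where the denominator
vanishes, $\bar M_k(\uarg\mid x_{k-1},x_u)$ may be any density. The next
assumption ensures that the algorithm can be run.

\begin{assumption}
\label{a:tractable}
The densities $M_{u\mid k}$ and $\bar M_k$ can be evaluated (in particular,
they are finite), and $\bar M_k$ can be sampled.
\end{assumption}

Algorithms~\ref{alg:bbs} and~\ref{alg:bridge} describe the CPF-BBS with
blocking sequence $1=T_1<\cdots<T_L=T$. They are Algorithms~7 and~8 of
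\citet{ksv}, except that we trace each selected lineage back to time $1$ at
once, so that there is always a complete current path $Y$. The original
pseudocode pauses the tracing at time $\ell$ and resumes it for the next block.
The output is the same, because tracing is deterministic and the draws in block
$(\ell,u)$ use $Y$ only through $Y_{\ell:u}$.

\begin{algorithm}
\caption{\small $\textsc{CPF-BBS}(Y^*;T_{1:L})$}
\label{alg:bbs}
\begin{algorithmic}[1]
\small
\State $(\Xi_{1:T},Y)\gets\mathrm{CPF}(M_{1:T},G_{1:T};Y^*)$
\For{$(\ell,u)=(T_{L-1},T_L),\ldots,(T_1,T_2)$}
  \State $Y\gets\textsc{BridgeCPF}(\Xi_{1:\ell},Y,\ell,u)$
\EndFor
\State \textbf{output} $Y$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\small $\textsc{BridgeCPF}(\Xi_{1:\ell},Y,\ell,u)$, with current path
$Y=(X^*_{1:T},B_{1:T})$}
\label{alg:bridge}
\begin{algorithmic}[1]
\small
\State Set $\tilde\Xi_{1:\ell}\gets\Xi_{1:\ell}$ and
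  $W_\ell^{(i)}\gets M_{u\mid\ell}(X_u^*\mid\tilde X_\ell^{(i)})^{1/(u-\ell)}$
  for $i\in[N]$
\For{$k=\ell,\ldots,u-2$}
  \State Draw $\underline{\tilde A}_k\sim r^{(B_k,B_{k+1})}\big(\uarg\mid
    (G_k(\tilde{\mathbf{X}}_k^{(i)})W_k^{(i)})_{i\in[N]}\big)$
  \State Set $\tilde X_{k+1}^{(B_{k+1})}\gets X_{k+1}^*$, and
    $W_{k+1}^{(i)}\gets W_k^{(\tilde A_k^{(i)})}$ for $i\in[N]$
  \State Draw $\tilde X_{k+1}^{(i)}\sim
    \bar M_{k+1}(\uarg\mid\tilde X_k^{(\tilde A_k^{(i)})},X_u^*)$
    independently for $i\neq B_{k+1}$
\EndFor
\State Draw $J\in[N]$ with probabilities proportional to
  $G_{u-1}(\tilde{\mathbf{X}}_{u-1}^{(j)})\,W_{u-1}^{(j)}\,
   G_u(\tilde X_{u-1}^{(j)},X_u^*)$
\State Let $Y'_{1:u-1}$ be the lineage of particle $J$ of generation $u-1$ in
  $\tilde\Xi_{1:u-1}$
\State \textbf{output} $Y'=(Y'_{1:u-1},Y_{u:T})$
\end{algorithmic}
\end{algorithm}

We can now state the main theorem of \citet[Theorem~8]{ksv}. Our proof is in
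Appendix~\ref{app:bbs}.

\begin{theorem}
\label{thm:main}
Let $N\ge2$, let the conditional resampling be valid
(Definition~\ref{def:valid}), and let Assumption~\ref{a:tractable} hold. For
every blocking sequence, the update $Y^*\to Y$ of Algorithm~\ref{alg:bbs}
leaves $\pi\times\U([N]^T)$ invariant.
\end{theorem}

The reason is that the first $\ell$ generations of a CPF use only $M_{1:\ell}$
and $G_{1:\ell-1}$. They can serve as the beginning of a CPF for any model that
shares these components, and Algorithm~\ref{alg:bridge} completes them to a CPF
for $\pi(x_{1:u-1}\mid x_{u:T})$. By Lemma~\ref{lem:cpf}, the same generations
are afterwards distributed as if they had been grown around the \emph{new}
path. They are therefore fit to be used again in the next block.

The proof also establishes two variants of Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item The loop in Algorithm~\ref{alg:bbs} may run over any fixed finite
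  sequence of blocks $1\le\ell<u\le T$ whose lower boundaries $\ell$ do not
  increase. Blocks may overlap, repeat or leave gaps.
\item The bridge may use any proposals $\tilde M_{\ell+1:u-1}$ and potentials
  $\tilde G_{\ell:u-1}$, depending on $x_{u:T}$, which together with
  $M_{1:\ell}$ and $G_{1:\ell-1}$ form an FK model with target
  $\pi(x_{1:u-1}\mid x_{u:T})$.
\end{enumerate}

\section{Discussion}

Splicing presents the CPF-BBS as a sweep of ordinary CPF updates over shrinking
initial segments of the trajectory, each conditional on the remainder. Each
update recycles the early generations of the previous one. The updates are thus
dependent, which is why the proof uses the joint statement of
Lemma~\ref{lem:cpf} rather than just the invariance of the CPF. For $u=\ell+1$
all generations are recycled and only the final selection is repeated, which
gives the backward sampling of \citet{whiteley}.

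The freedom in variants (i) and (ii) parallels that which \citet{lbss} have in
choosing their rejuvenation steps. Our argument concerns invariance only, and
does not say whether this freedom improves mixing.

\begin{thebibliography}{10}

\bibitem[Andrieu et~al.(2010)]{adh}
C.~Andrieu, A.~Doucet, and R.~Holenstein.
\newblock Particle Markov chain Monte Carlo methods.
\newblock \emph{J. R. Stat. Soc. Ser. B Stat. Methodol.}, 72(3):269--342, 2010.

\bibitem[Carter et~al.(2014)]{cmk}
C.~K. Carter, E.~F. Mendes, and R.~Kohn.
\newblock An extended space approach for particle Markov chain Monte Carlo
methods.
\newblock Preprint arXiv:1406.5795, 2014.

\bibitem[Chopin and Singh(2015)]{chopin-singh}
N.~Chopin and S.~S. Singh.
\newblock On particle Gibbs sampling.
\newblock \emph{Bernoulli}, 21(3):1855--1883, 2015.

\bibitem[Corenflos(2026)]{corenflos}
A.~Corenflos.
\newblock Metropolized backward sampling for conditional sequential Monte Carlo.
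\newblock Preprint arXiv:2610.38753, 2026.

\bibitem[Del~Moral(2004)]{del-moral}
P.~Del~Moral.
\newblock \emph{Feynman-Kac Formulae}.
\newblock Springer, 2004.

\bibitem[Finke et~al.(2026)]{fjlm}
A.~Finke, A.~M. Johansen, A.~Lee, and L.~M. Murray.
\newblock Resampling in conditional SMC algorithms.
\newblock Preprint arXiv:2606.25603, 2026.

\bibitem[Karppinen et~al.(2024)]{ksv}
S.~Karppinen, S.~S. Singh, and M.~Vihola.
\newblock Conditional particle filters with bridge backward sampling.
\newblock \emph{J. Comput. Graph. Statist.}, 33(2):364--378, 2024.
\newblock Numbering refers to arXiv:2205.13898.

\bibitem[Lindsten et~al.(2015)]{lbss}
F.~Lindsten, P.~Bunch, S.~S. Singh, and T.~B. Sch{\"o}n.
\newblock Particle ancestor sampling for near-degenerate or intractable state
transition models.
\newblock Preprint arXiv:1505.06356, 2015.

\bibitem[van Dyk and Park(2008)]{vandyk-park}
D.~A. van Dyk and T.~Park.
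\newblock Partially collapsed Gibbs samplers: theory and methods.
\newblock \emph{J. Amer. Statist. Assoc.}, 103(482):790--796, 2008.

\bibitem[Whiteley(2010)]{whiteley}
N.~Whiteley.
\newblock Discussion on Particle Markov chain Monte Carlo methods.
\newblock \emph{J. R. Stat. Soc. Ser. B Stat. Methodol.}, 72(3):306--307, 2010.

\end{thebibliography}

\appendix

\section{Validity of CPF}
\label{app:cpf}

\begin{proof}[Proof of Lemma~\ref{lem:cpf}]
The potentials along the reference are almost surely positive, so $J$ is well
defined. The paths $Y$ and $Y'$ are the lineages of particles $B_n$ and $J$ of
the last generation. It is therefore enough to show that $B_n$ and $J$ have the
same law given $\Xi_{1:n}$.

Fix a particle system $\xi_{1:n}$ and $j\in[N]$. Let $b_{1:n}$ be the indices
of the lineage ending in $b_n=j$, and put
$g_k^{(i)}=G_k(\mathbf{x}_k^{(i)})$. The density of $(\Xi_{1:n},B_n)$ at
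$(\xi_{1:n},j)$ is
\[
  \frac{1}{\mathcal{Z}N^n}
  \bigg[\prod_{k=1}^n\prod_{i=1}^N
    M_k\big(x_k^{(i)}\mid x_{k-1}^{(a_{k-1}^{(i)})}\big)\bigg]
  \bigg[\prod_{k=1}^{n-1} g_k^{(b_k)}\,
    r^{(b_k,b_{k+1})}(\underline{a}_k\mid\underline{g}_k)\bigg]
  \,g_n^{(j)}.
\]
Here the algorithm contributes the resampling probabilities and the factors
$M_k$ with $i\neq b_k$, and the law of the reference contributes the rest. The
first bracket does not depend on $j$. Neither does the second, by
\eqref{eq:resampling}, because $a_k^{(b_{k+1})}=b_k$. Hence
$\P(B_n=j\mid\Xi_{1:n}=\xi_{1:n})\propto g_n^{(j)}$, which is also the
conditional law of $J$.
\end{proof}

\section{Validity of CPF-BBS}
\label{app:bbs}

Let $Y^*\sim\pi\times\U([N]^T)$, and let $\Xi_{1:T}$ be the forward particle
system grown around it. We say that a random indexed path $Y$ is a
\emph{reference for} $\Xi_{1:\ell}$ if
\[
  (\Xi_{1:\ell},Y)\eqd(\Xi_{1:\ell},Y^*).
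\]
Equivalently, $Y\sim\pi\times\U([N]^T)$ and, given $Y$, the system
$\Xi_{1:\ell}$ is distributed as the first $\ell$ generations of
$\mathrm{CPF}(M_{1:T},G_{1:T};Y)$.

\begin{lemma}
\label{lem:splice}
Let $1\le\ell<u\le T$. If $Y$ is a reference for $\Xi_{1:\ell}$, then so is the
output $Y'$ of $\textsc{BridgeCPF}(\Xi_{1:\ell},Y,\ell,u)$.
\end{lemma}

\begin{proof}
Condition on $Y_{u:T}=(x_{u:T},b_{u:T})$, and put
$w(x)=M_{u\mid\ell}(x_u\mid x)^{1/(u-\ell)}$. Define the spliced model, of
horizon $u-1$, by
\begin{align*}
  \tilde M_k(x_k\mid x_{k-1}) &=
  \begin{cases}
    M_k(x_k\mid x_{k-1}), & k\le\ell,\\
    \bar M_k(x_k\mid x_{k-1},x_u), & \ell<k\le u-1,
  \end{cases}\\
  \tilde G_k(x_{1:k}) &= G_k(x_{1:k})\times
  \begin{cases}
    1, & k<\ell,\\
    w(x_\ell), & \ell\le k<u-1,\\
    w(x_\ell)\,G_u(x_{u-1},x_u), & k=u-1.
  \end{cases}
\end{align*}

\emph{The path $Y_{1:u-1}$ is stationary for this model.} The ratios
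\eqref{eq:bridge} telescope, so that
\[
  w(x_\ell)^{u-\ell}\prod_{k=\ell+1}^{u-1}\bar M_k(x_k\mid x_{k-1},x_u)
  =\prod_{k=\ell+1}^{u}M_k(x_k\mid x_{k-1})
\]
for almost every $x_{1:u-1}$. (A zero denominator does no harm, since by
\eqref{eq:multistep} its numerator then vanishes for almost every $x_k$.) It
follows that $\prod_{k=1}^{u-1}\tilde M_k\tilde G_k=\prod_{k=1}^{u}M_kG_k$. The
other factors of $\pi$ do not involve $x_{1:u-1}$. So, for $\pi$-almost every
$x_{u:T}$, the spliced model has target $\tilde\pi=\pi(\uarg\mid x_{u:T})$, and
the conditional law of $Y_{1:u-1}$ is $\tilde\pi\times\U([N]^{u-1})$.

\emph{The pair $(\tilde\Xi_{1:u-1},Y'_{1:u-1})$ is a CPF output for this
model.} Given $Y$, the generations $\tilde\Xi_{1:\ell}=\Xi_{1:\ell}$ are by
hypothesis distributed as in Algorithm~\ref{alg:cpf}. Their law involves only
$Y_{1:\ell}$, $M_{1:\ell}$ and $G_{1:\ell-1}$, so it is also the law of the
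first $\ell$ generations of
\[
  \mathrm{CPF}(\tilde M_{1:u-1},\tilde G_{1:u-1};Y_{1:u-1}).
\]
In Algorithm~\ref{alg:bridge}, $W_k^{(i)}$ is the value of $w$ at the
time-$\ell$ state of $\tilde{\mathbf{X}}_k^{(i)}$. Its weights and proposals
are therefore $\tilde G_k$ and $\tilde M_{k+1}$, and it performs exactly the
remaining steps of this CPF, including the final selection.

Lemma~\ref{lem:cpf} now gives
$(\tilde\Xi_{1:u-1},Y'_{1:u-1})\eqd(\tilde\Xi_{1:u-1},Y_{1:u-1})$,
conditionally on $Y_{u:T}=Y'_{u:T}$. Dropping the generations after $\ell$ and
integrating over $Y_{u:T}$ yields $(\Xi_{1:\ell},Y')\eqd(\Xi_{1:\ell},Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After line~1 of Algorithm~\ref{alg:bbs}, the current path $Y$ is a reference
for $\Xi_{1:T}$, by Lemma~\ref{lem:cpf}. A reference for $\Xi_{1:k}$ is also a
reference for $\Xi_{1:\ell}$ when $\ell\le k$, as one sees by dropping
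generations. By Lemma~\ref{lem:splice}, it remains one when a block $(\ell,u)$
is updated. Since the lower boundaries do not increase, induction over the
blocks shows that the output is a reference for $\Xi_{1:1}$. In particular, it
has the law $\pi\times\U([N]^T)$ of $Y^*$.
\end{proof}

\end{document}
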